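# The Price of a Fixed Search Direction in Derivative-Free Descent for the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada, Yamashita and Fukushima gave a derivative-free descent method for the nonlinear complementarity problem (NCP) that converges linearly on strongly monotone problems without using any problem constants. Their device is to bend the search path during the linesearch. We determine what is lost when the path must be straight. We allow any continuously differentiable merit function $\Psi(x)=\Phi(x,F(x))$ in dimension $n\ge2$, an exact linesearch, and any direction that is determined by $(x,F(x))$ and is never an ascent direction when $F$ is strongly monotone and affine. Suppose that each such problem has a level set throughout which one linesearch reduces $\Psi$ by a fixed factor and $\|x-x^*\|\le K\Psi(x)^\theta$, with a common $\theta>0$. We prove that $\theta<1/2$, that $\theta\le1/4$ if $\nabla\Phi$ is locally Lipschitz, and that $\Psi$ cannot be a sum built from a symmetric NCP-function. For sums built from any NCP-function with locally Lipschitz gradient and power-type growth, we prove that the worst-case relative decrease is $O(n^{-1/3})$, even at condition number $\sqrt2$. On affine problems the bent path attains $\theta=1/2$ and a decrease independent of $n$. Finally, we construct an asymmetric NCP-function for which a fixed direction and ordinary backtracking attain both the exponent $1/4$ and the order $n^{-1/3}$. This method also uses no problem constants, and its accumulation points solve the NCP whenever $F$ is monotone.

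**Keywords.** Derivative-free method, nonlinear complementarity problem, merit function, error bound, linear convergence, lower bound.

## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) [4] asks for a vector $x$ satisfying

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

An NCP-function is a function $\phi:R^2\to R$ that vanishes exactly where $\min\{a,b\}=0$. If $\phi$ is nonnegative, the solutions of (1) are the zeros of the merit function

$$\Psi(x)=\sum_{i=1}^n\phi(x_i,F_i(x)). \tag{2}$$

Standard choices are the implicit Lagrangian [12], the squared Fischer-Burmeister function [5], and its penalized form

$$\phi_\alpha(a,b)=\frac\alpha2(ab)_+^2+\frac12\left(\sqrt{a^2+b^2}-a-b\right)^2,\qquad\alpha\ge0, \tag{3}$$

due to Yamada, Yamashita and Fukushima [16]. All three are symmetric in $a$ and $b$, have locally Lipschitz gradients, and are bounded below by a positive multiple of $\min\{a,b\}^2$.

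Derivative-free descent methods minimize (2) without evaluating $\nabla F$. Write $\phi_a$ and $\phi_b$ for the partial derivatives of $\phi$, applied componentwise to vectors. Geiger and Kanzow [7] and Jiang [8] proved global convergence for the direction $-\phi_b(x,F(x))$, without a rate. Mangasarian and Solodov [13], building on [17], obtained a linear rate for strongly monotone $F$ from a direction of the form

$$d(\beta)=-\phi_b(x,F(x))-\beta\phi_a(x,F(x)).$$

Their parameters have to be chosen from constants of the problem. Linear rates are also known for descent on the D-gap function [10, 11], where a threshold parameter selects one of two directions.

The algorithm of [16] needs no such constants. It tests the points $x+\gamma^ld(\beta^l)$, $l=0,1,\dots$, which lie on a curve, and it reduces the merit function Q-linearly whenever $0<\gamma<\beta<1$. Linearly convergent derivative-free methods have since been given for generalized Fischer-Burmeister functions [3] and for second-order cones [14]. To our knowledge, it has remained undecided whether the curve is needed, or whether a better merit function or a better direction would give the same result along a straight line.

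We answer this question for directions that depend only on $(x,F(x))$ and are never ascent directions on strongly monotone affine problems. By linear decrease we mean what is established in [16]: reduction of $\Psi$ by a fixed factor at every point of a level set. The results are the following.

1. Linear decrease along a straight line is incompatible with the error bound $\|x-x^*\|\le K\Psi(x)^{1/2}$. If the gradient is locally Lipschitz, the exponent is at most $1/4$. The merit function need not have the form (2).
2. No symmetric NCP-function gives linear decrease along a straight line together with an error bound of positive exponent.
3. For merit functions (2) with locally Lipschitz gradient and power-type growth, the worst-case relative decrease along a straight line is $O(n^{-1/3})$.
4. One explicit asymmetric NCP-function attains both the exponent $1/4$ and the order $n^{-1/3}$. It retains the results of [16] on stationary points, level sets and global error bounds.

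The first two results come from a doubling phenomenon. If straight lines give linear decrease, the error bound improves to twice its exponent in a variable that is active at the solution. The same two-to-one scaling occurs in Fukushima's regularized gap function [6], which is the model for our construction on the positive quadrant. Methods based on that function keep their iterates feasible and lie outside our unconstrained setting; see [1] for a recent linear rate.

Section 2 defines the class of methods. Sections 3 and 4 contain the lower bounds. Section 5 introduces the asymmetric function, and Section 6 analyzes the resulting algorithm. Section 7 discusses the scope of the results.

We write $z_+=\max\{0,z\}$ and $z_-=\max\{0,-z\}$. These operations and $\min$ act componentwise on vectors. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, the unit vectors are $e_i$, and $\mathcal L(\Psi,c)=\{x\mid\Psi(x)\le c\}$. The matrix $\nabla F$ is the transposed Jacobian.

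## 2. Preliminaries

A mapping $F$ is strongly monotone with modulus $\mu>0$ if

$$(x-x')^T(F(x)-F(x'))\ge\mu\|x-x'\|^2\quad\text{for all }x,x',$$

and monotone if this holds with $\mu=0$. It is a uniform $P$-function if the inequality holds for some $\mu>0$ with $\max_i(x_i-x_i')(F_i(x)-F_i(x'))$ on the left. Strongly monotone mappings are uniform $P$-functions, and for these the NCP has a unique solution $x^*$ [4]. The NCP is strictly feasible if $F(\hat x)>0$ for some $\hat x>0$.

**Definition 2.1** *A* kernel *is a continuously differentiable function $\Phi:R^n\times R^n\to[0,\infty)$ that vanishes exactly where $\min\{x,y\}=0$. Its merit function for $F$ is $\Psi(x)=\Phi(x,F(x))$. The kernel is* generated by $\phi$ *if $\Phi(x,y)=\sum_i\phi(x_i,y_i)$.*

*A map $D:R^n\times R^n\to R^n$ is an* admissible rule *for $\Phi$ if*

$$\nabla\Psi(x)^TD(x,F(x))\le0$$

*for every strongly monotone affine $F$ and every $x$.* □

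No continuity of $D$ is assumed. Admissibility says that the rule can be used in a descent method without knowledge of the constants of the problem.

**Definition 2.2** *Let $F$ be strongly monotone.*

*(a) $\Psi$ has an* error bound with exponent $\theta>0$ *if, for some $K,c>0$,*

$$\|x-x^*\|\le K\Psi(x)^\theta\quad\text{for all }x\in\mathcal L(\Psi,c).$$

*(b) $D$ gives* decrease of order $\nu\ge0$ *on $F$ if, for some $\delta,c>0$,*

$$\inf_{t\in R}\Psi\bigl(x+tD(x,F(x))\bigr)\le\bigl(1-\delta\Psi(x)^\nu\bigr)\Psi(x)\quad\text{for all }x\in\mathcal L(\Psi,c).$$

*Decrease of order $0$ is called* linear decrease. □

The constants $K$, $\delta$ and $c$ may depend on $F$ in any way. Since (b) minimizes over the whole line, a failure of (b) applies to every stepsize rule.

**Lemma 2.1** *If $D$ is admissible and $\nabla_y\Phi(x,y)\ne0$, then $D(x,y)$ is a multiple of $\nabla_y\Phi(x,y)$.*

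**Proof.** Put $g=\nabla_y\Phi(x,y)$ and $d=D(x,y)$. For $\lambda\in R$, let $F(z)=y+M(z-x)$ with $M=I+\lambda(gd^T-dg^T)$. This mapping is strongly monotone with modulus 1, so

$$0\ge\nabla\Psi(x)^Td=\nabla_x\Phi(x,y)^Td+g^Td+\lambda\left(\|g\|^2\|d\|^2-(g^Td)^2\right).$$

Letting $\lambda\to\infty$ forces equality in the Cauchy-Schwarz inequality. □

**Lemma 2.2** *([15]) If $F$ is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L$, then $\|x-x^*\|\le\frac{L+1}\mu\|\min\{x,F(x)\}\|$ for all $x$.* □

We record the benchmark set by [16]. For strongly monotone affine $F$, the function (3) gives an error bound with exponent $1/2$, and the curved search reduces $\Psi$ by a fixed factor on a level set [16, Lemma 3.2 and Theorem 5.1]. For $\alpha=0$ and fixed algorithm parameters, the factor obtained there depends only on $\mu$, on $\|\nabla F\|$ and on a Lipschitz constant of $\nabla\Psi$. Since $\nabla\phi_0$ is globally Lipschitz, this factor is independent of $n$.

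## 3. Lower Bounds for a Fixed Search Direction

In this section $n\ge2$. Apart from the last theorem, we need only the problems

$$F_q(x)=x+q,\qquad q\in Q_0:=(0,2)\times(-2,0)^{n-1}.$$

The solution is $x^*(q)=(0,-q_2,\dots,-q_n)^T$, so the first variable is active and the others are inactive. We denote the merit function of $F_q$ by $\Psi_q$. The following theorem is the doubling phenomenon.

**Theorem 3.1** *Let $D$ be admissible for a kernel $\Phi$, let $Q\subseteq Q_0$ be nonempty and open, and let $0\le\nu<\theta$. Suppose that, for every $q\in Q$, $\Psi_q$ has an error bound with exponent $\theta$ and $D$ gives decrease of order $\nu$ on $F_q$. Then there are a nonempty open set $Q'\subseteq Q$ and constants $C,c>0$ such that*

$$|x_1|\le C\,\Psi_q(x)^{2(\theta-\nu)}\quad\text{for all }q\in Q',\ x\in\mathcal L(\Psi_q,c). \tag{4}$$

**Proof.** Put $U(x,q)=\Phi(x,x+q)$ and

$$g(x,q)=\nabla_qU(x,q)=\nabla_y\Phi(x,x+q).$$

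By Lemma 2.1, the search direction is parallel to $g$ wherever $g\neq0$. The proof exploits the fact that $g$ is a gradient with respect to the problem data.

We first make the constants uniform. For an integer $m\ge1$, let $Q_m$ consist of those $q\in Q$ for which every $x$ with $U=U(x,q)<1/m$ satisfies:

(i) $\|x-x^*(q)\|\le mU^\theta$;

(ii) if $g(x,q)\ne0$, then $U(x-tg(x,q),q)\le(1-U^\nu/m)U$ for some $t\in R$.

The hypotheses give $Q=\bigcup_mQ_m$.

Each $Q_m$ is closed in $Q$. Indeed, let $q^j\in Q_m$ converge to $q\in Q$, and let $U(x,q)<1/m$. Then $U(x,q^j)<1/m$ for large $j$, and (i) passes to the limit. If $g(x,q)\ne0$, the points $x-t_jg(x,q^j)$ supplied by (ii) are bounded by (i). Hence $\{t_j\}$ is bounded, and (ii) passes to the limit along a subsequence. By Baire's theorem, some $Q_m$ contains a closed ball $\mathcal B$ with center $\bar q$ and radius $r>0$.

Let $\kappa=\theta-\nu$ and $\omega(q)=1-\|q-\bar q\|^2/r^2$. On $\mathcal B$ we have $0\le\omega\le1$ and $\|\nabla\omega\|\le2/r$. Choose $c\in(0,1/m)$ with

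$$(2/r)(mc^\theta)^{1/2}\le1/2. \tag{5}$$

Then choose $A$ so large that

$$A\ge m,\qquad Ac^\kappa\ge(mc^\theta)^{1/2}+mc^\theta,\qquad\frac{A\min\{\kappa,1\}}m>\frac{8m}r+2m. \tag{6}$$

The set $Z=\{(x,q)\mid q\in\mathcal B,\ U(x,q)\le c\}$ is compact by (i). On $Z$ we have

$$|x_1|\le mU^\theta,\qquad|x_2+q_2|\le mU^\theta\le mU^\kappa. \tag{7}$$

We claim that

$$W(x,q):=\omega(q)|x_1|^{1/2}+(x_2+q_2)-AU(x,q)^\kappa$$

is nonpositive on $Z$.

Suppose instead that $W$ attains a positive maximum at $(x,q)$. By (7) and the first two conditions in (6), we have $\omega(q)|x_1|^{1/2}>0$ and $U<c$. Thus $q$ is interior to $\mathcal B$, $x_1\ne0$ and $U>0$. Consequently $\nabla_qW=0$, that is,

$$A\kappa U^{\kappa-1}g=|x_1|^{1/2}\nabla\omega(q)+e_2.$$

By (5) and (7), the second component on the right is at least $1/2$. Therefore

$$g_2>0,\qquad|g_1|/g_2\le(4/r)|x_1|^{1/2}. \tag{8}$$

Let $x'=x-tg$ be the point given by (ii). Then $(x',q)\in Z$, and (7) yields $|x_2'-x_2|\le2mU^\theta$. Together with (8), this gives

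$$|x_1|^{1/2}-|x_1'|^{1/2}\le\frac{|x_1'-x_1|}{|x_1|^{1/2}}\le\frac{8m}rU^\theta.$$

Since $1-(1-z)^\kappa\ge\min\{\kappa,1\}z$ on $[0,1]$, we also have

$$U^\kappa-U(x',q)^\kappa\ge\frac{\min\{\kappa,1\}}mU^\theta.$$

Combining these estimates and using (6), we obtain

$$W(x',q)-W(x,q)\ge\left(\frac{A\min\{\kappa,1\}}m-\frac{8m}r-2m\right)U^\theta>0,$$

which contradicts maximality.

Hence $\omega(q)|x_1|^{1/2}\le(A+m)U^\kappa$ on $Z$. This proves (4) with $Q'=\{q\mid\omega(q)>1/2\}$. □

**Theorem 3.2** *Let $D$ be admissible for a kernel $\Phi$. Suppose that, for every $q\in Q_0$, $\Psi_q$ has an error bound with exponent $\theta$ and $D$ gives decrease of order $\nu$ on $F_q$. Then $\theta<\nu+1/2$. If $\nabla\Phi$ is locally Lipschitz, then*

$$\theta\le\nu+1/4.$$

**Proof.** We may assume $\nu<\theta$. Take $q\in Q'$ and $x=x^*(q)+se_1$ in (4). Since $x^*(q)$ minimizes $\Psi_q$, we have $\Psi_q(x)=o(|s|)$ as $s\to0$. This forces $2(\theta-\nu)<1$. If $\nabla\Phi$ is locally Lipschitz, then $\Psi_q(x)=O(s^2)$, which forces $4(\theta-\nu)\le1$. □

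For example, suppose that $\nabla\Phi$ is locally Lipschitz and that $\Phi$ dominates a positive multiple of $\|\min\{x,y\}\|^2$, as the three functions of Section 1 do. Then $\theta=1/2$. For every admissible rule and every $\nu\in[0,1/4)$, some problem $F_q$ therefore has points approaching its solution at which exact linesearch achieves a relative decrease of only $o(\Psi_q^\nu)$.

Now let $\Phi$ be generated by $\phi$. Call $\theta>0$ an *active exponent* of $\phi$ if, for each $p$ in some nonempty open subinterval of $(0,2)$, there are $K,c>0$ with

$$|s|\le K\phi(s,p+s)^\theta\quad\text{whenever }\phi(s,p+s)\le c.$$

Define an *inactive exponent* in the same way with $\phi(p+s,s)$. A positive number below an exponent is again an exponent of the same kind. Let $\theta_A$ and $\theta_I$ be the respective suprema. As in the last proof, both are at most $1$, and both are at most $1/2$ if $\nabla\phi$ is locally Lipschitz.

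**Theorem 3.3** *Let $D$ be admissible for the kernel generated by $\phi$. Suppose that the functions $\Psi_q$, $q\in Q_0$, have error bounds with a common positive exponent, and that $D$ gives linear decrease on each $F_q$. Then*

$$\theta_A\ge2\theta_I>0.$$

*In particular, $\phi$ is not symmetric, and $\theta_I\le1/4$ if $\nabla\phi$ is locally Lipschitz.*

**Proof.** With $s=x-x^*(q)$, we have

$$\Psi_q(x)=\phi(s_1,q_1+s_1)+\sum_{i\ge2}\phi(-q_i+s_i,s_i). \tag{9}$$

Taking only one component of $s$ nonzero shows that $\theta_A,\theta_I>0$.

Let $0<\theta<\min\{\theta_A,\theta_I\}$, and let $J_A$ and $J_I$ be intervals on which $\theta$ is an active and an inactive exponent. By (9), Theorem 3.1 applies with $Q=J_A\times(-J_I)^{n-1}$ and $\nu=0$. Taking $s=s_1e_1$ in (4) shows that $2\theta$ is an active exponent. Hence $\theta_A\ge2\min\{\theta_A,\theta_I\}$. Since $0<\theta_A\le1$, the minimum must be $\theta_I$. A symmetric function would have $\theta_A=\theta_I$, which is now impossible. □

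These theorems concern a single step. For the function (3), the loss cannot be recovered over several steps, even if $\Psi$ is allowed to increase.

**Theorem 3.4** *Let $\alpha\ge0$ and $n=3$, and let $D$ be admissible for the kernel generated by $\phi_\alpha$. There is a strongly monotone affine $F$ with the following property. For all $H\ge1$ and $\rho\in(0,1)$, there are points $x^0$ arbitrarily close to $x^*$ from which no sequence $x^{k+1}\in x^k+R\,D(x^k,F(x^k))$ satisfies*

$$\|x^k-x^*\|\le H\rho^k\|x^0-x^*\|\quad\text{for all }k. \tag{10}$$

**Proof.** Near $(0,1)$ and near $(1,0)$ we have, with $r=\sqrt{a^2+b^2}$,

$$\frac{\partial\phi_\alpha}{\partial b}(a,b)=\alpha a(ab)_++\frac{2a^3b}{r(r+b)(r+a+b)}.$$

Near $(0,1)$ this is $O(a^2)$. Near $(1,0)$ it equals $b$ times a factor in $[1/C,C]$, for some $C\ge1$. Let $\mu=1/(2C^2)$, let $J$ be the rotation of $R^2$ through a right angle, and put

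$$F_1(x)=x_1+1,\qquad\begin{pmatrix}F_2(x)\\F_3(x)\end{pmatrix}=(\mu I+J)\begin{pmatrix}x_2-1\\x_3-1\end{pmatrix}.$$

Then $x^*=(0,1,1)^T$. Take $x^0=x^*+\epsilon(1,1,0)^T$ with $\epsilon>0$ small, and suppose that (10) holds.

Let $v^k$ and $g^k$ consist of the last two components of $F(x^k)$ and $\nabla_y\Phi(x^k,F(x^k))$, respectively. Then

$$\|g^k\|\ge\|v^k\|/C,\qquad(g^k)^Tv^k\ge2\mu\|g^k\|\|v^k\|.$$

If $v^k\ne0$, Lemma 2.1 shows that the step is $-t_k\nabla_y\Phi$ for some $t_k$, so $v^{k+1}=v^k-t_k(\mu I+J)g^k$. The vector $z=(I-\mu J)g^k$ is orthogonal to $(\mu I+J)g^k$ and has norm at most $2\|g^k\|$. Hence

$$2\|g^k\|\|v^{k+1}\|\ge z^Tv^{k+1}=z^Tv^k\ge\mu\|g^k\|\|v^k\|.$$

By induction, $\|v^k\|\ge(\mu/2)^k\epsilon$.

By (10), $|t_k|\|g^k\|=O(\epsilon)$. Thus, for each fixed $k$, $t_k$ stays bounded as $\epsilon\to0$. The first component of $\nabla_y\Phi$ is $O(\epsilon^2)$, so $x_1^k=\epsilon+O(\epsilon^2)$. For small $\epsilon$, this contradicts (10) at any fixed $k$ with $\sqrt2H\rho^k<1$. □

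The curved search of [16] does satisfy an estimate (10) near $x^*$ on this problem. It reduces $\Psi$ by a fixed factor there, and $\Psi$ is comparable to $\|x-x^*\|^2$.

## 4. Dependence on the Dimension

Let $\mathcal F_n$ be the class of affine mappings on $R^n$ that are strongly monotone with modulus $1$ and Lipschitz continuous with constant $\sqrt2$. We consider NCP-functions with *power-type growth*: for some $\theta_0,K_0,c_0>0$,

$$|\min\{a,b\}|\le K_0\phi(a,b)^{\theta_0}\quad\text{whenever }\phi(a,b)\le c_0. \tag{11}$$

The idea is that a large decrease in high dimension would improve the inactive exponent beyond the limit set by Theorem 3.3.

**Theorem 4.1** *Let $n\ge3$. Let $\phi$ be a nonnegative NCP-function that has a locally Lipschitz gradient and satisfies (11), and let $D$ be admissible for the kernel it generates. Suppose that, for some $\delta\in(0,1)$ and $c_1>0$,*

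$$\inf_{t\in R}\Psi\bigl(x+tD(x,F(x))\bigr)\le(1-\delta)\Psi(x) \tag{12}$$

*whenever $F\in\mathcal F_n$, $\|x\|_\infty\le2$, $\|F(x)\|_\infty\le2$ and $\Psi(x)\le c_1$. Then*

$$\delta\le\theta_0^{-4/3}(n-1)^{-1/3}.$$

**Proof.** Put $N=n-1$. By (11) and Lemma 2.2, we may reduce $c_1$ so that $\mathcal L(\Psi,c_1)$ is compact with diameter at most $1/4$ for every $F\in\mathcal F_n$. The infimum in (12) is then attained. For $q\in Q_0$, the function $\Psi_q$ has an error bound with exponent $\theta_0$, and its small level sets satisfy $\|x\|_\infty,\|F_q(x)\|_\infty\le2$. Hence Theorem 3.3 applies and gives $\theta_I\le1/4$.

Let $T=[1/2,3/2]\times[-1/2,1/2]$, and let $E(\theta,K,c)$ denote the statement

$$|b|\le K\phi(a,b)^\theta\quad\text{for all }(a,b)\in T\text{ with }\phi(a,b)\le c.$$

Let $\bar\theta$ be the supremum of those $\theta$ for which it holds with some $K,c>0$. On $T$ we have $\min\{a,b\}=b$, so $\bar\theta\ge\theta_0$. If $p\in(3/4,5/4)$ and $\phi(p+s,s)$ is small, then $(p+s,s)\in T$ by (11). Every such $\theta$ is therefore an inactive exponent, and

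$$\theta_0\le\bar\theta\le1/4. \tag{13}$$

For $\theta\in(0,1)$, define

$$\lambda(\theta)=\theta^{-1}\delta^{\theta-1}N^{\theta-1/2}.$$

We show that, if $c\le c_1$ and $K\theta^{-1}\delta^{\theta-1}c^\theta\le1/4$, then

$$E(\theta,K,c)\ \Longrightarrow\ E(\theta,\lambda(\theta)K,c/N). \tag{14}$$

Assume $E(\theta,K,c)$. Take $u,v\in R^N$ with $\|u\|_\infty,\|v\|_\infty\le2$ and

$$V:=\sum_{i=1}^N\phi(u_i,v_i)\in(0,c].$$

Put $x=(u,1)$ and $y=(v,0)$, so that $\Phi(x,y)=V$. Write $D(x,y)=(\xi w,\zeta)$, where $\xi\ge0$ and $w\in R^N$ is a unit vector. Choose $\iota\in\{-1,1\}$ with $\iota\zeta\ge0$, and let

$$M=\begin{pmatrix}I&-\iota w\\\iota w^T&1\end{pmatrix},\qquad F(z)=y+M(z-x).$$

Then $F\in\mathcal F_n$ and

$$MD(x,y)=\bigl((\xi-|\zeta|)w,\ \iota(\xi+|\zeta|)\bigr).$$

Let $x'=(u',a')$ attain the infimum in (12). Write $F(x')=(v',b')$ and $V'=\sum_{i\le N}\phi(u_i',v_i')$. The last formula and (12) give

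$$\max\{\|u'-u\|,\|v'-v\|\}\le|b'|,\qquad V'+\phi(a',b')\le(1-\delta)V.$$

Thus $\phi(a',b')\le V-V'$ and $V-V'\ge\delta V$. Since $\|x'-x\|\le1/4$, we also have $(a',b')\in T$. Using $E(\theta,K,c)$ and then the concavity of $z^\theta$, as in Łojasiewicz-type length estimates [2], we get

$$|b'|\le K(V-V')^\theta\le K(\delta V)^{\theta-1}(V-V')\le K\theta^{-1}\delta^{\theta-1}\bigl(V^\theta-(V')^\theta\bigr). \tag{15}$$

Now let $(a,b)\in T$ with $0<\phi(a,b)\le c/N$. Start from $u=(a,\dots,a)$ and $v=(b,\dots,b)$, and repeat the passage from $(u,v)$ to $(u',v')$ as long as $V>0$. The last coordinate is reset and $F$ is chosen anew each time. Summing (15) shows that the paths of $u$ and $v$ each have length at most

$$K\theta^{-1}\delta^{\theta-1}\bigl(N\phi(a,b)\bigr)^\theta\le1/4. \tag{16}$$

Hence $u_i\in[1/4,7/4]$ and $|v_i|\le3/4$ throughout, so the construction can always be repeated. It terminates or converges at a pair with $V=0$ and $u>0$, and at that pair $v=0$. The initial norm $\|v\|=\sqrt N|b|$ is therefore at most the left side of (16). This proves (14), since $\phi(a,b)=0$ on $T$ implies $b=0$.

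Let $0<\theta<\bar\theta$ and suppose that $\lambda(\theta)<1$. Choose $K$ and $c$ so that $E(\theta,K,c)$ and the two provisos of (14) hold. The provisos persist under iteration, so $E(\theta,\lambda(\theta)^jK,cN^{-j})$ holds for all $j\ge0$. Put

$$\epsilon(\theta)=-\log\lambda(\theta)/\log N>0.$$

If $cN^{-j-1}<\phi(a,b)\le cN^{-j}$, then $\lambda(\theta)^j\le(N\phi(a,b)/c)^{\epsilon(\theta)}$. Thus $E(\theta+\epsilon(\theta),K',c)$ holds for some $K'$, and $\theta+\epsilon(\theta)\le\bar\theta$.

If $\lambda(\bar\theta)<1$, letting $\theta\uparrow\bar\theta$ gives a contradiction. Therefore $\lambda(\bar\theta)\ge1$, and by (13),

$$\delta\le\bar\theta^{-1/(1-\bar\theta)}N^{-(1/2-\bar\theta)/(1-\bar\theta)}\le\theta_0^{-4/3}N^{-1/3}.\qquad\square$$

## 5. An Asymmetric Merit Function and Its Properties

Theorem 3.3 suggests a function that vanishes to second order across the ray $\{a=0,\ b>0\}$ and to fourth order across the ray $\{b=0,\ a>0\}$. From now on,

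$$\phi(a,b)=P(a,b)+a_-^2(1+e^{-b})+b_-^4(1+e^{-a}), \tag{17}$$

where

$$P(a,b)=\begin{cases}\left(\dfrac{ab^2}{a+b}\right)^2+(ab)^4&\text{if }a>0\text{ and }b>0,\\[2mm]0&\text{otherwise.}\end{cases}$$

The symbols $\Phi$ and $\Psi$ refer to the corresponding kernel and merit function, and $m$ stands for $\min\{a,b\}$.

**Lemma 5.1** *The function (17) is a nonnegative NCP-function with locally Lipschitz gradient. It satisfies (11) with $\theta_0=1/4$, and $\phi_a\phi_b>0$ wherever $\phi>0$.*

**Proof.** On the positive quadrant, let $\psi=ab^2/(a+b)$. Then

$$\frac{bm}2\le\psi\le bm,\quad\psi_a=\frac{b^3}{(a+b)^2},\quad\psi_b=\frac{ab(2a+b)}{(a+b)^2}\in\left[\frac m2,2m\right],\quad\psi_{bb}=\frac{2a^3}{(a+b)^3}. \tag{18}$$

The function $\psi^2$ is homogeneous of degree four and smooth on the closed quadrant minus the origin. Its second derivatives are therefore bounded on bounded sets. It vanishes together with its gradient on both axes, as does $(ab)^4$. Hence $\nabla P$ is locally Lipschitz, and so is $\nabla\phi$.

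If $m=0$, then $\phi=0$. If $m>0$, then (18) gives $\phi\ge m^4/4$ and $\phi_a,\phi_b>0$. If $m<0$, then $\phi\ge a_-^2+b_-^4$ and

$$\phi_a=-2a_-(1+e^{-b})-b_-^4e^{-a}<0,\qquad\phi_b=-a_-^2e^{-b}-4b_-^3(1+e^{-a})<0. \tag{19}$$

In all cases, $|m|\le\sqrt2\phi^{1/4}$ when $\phi\le1$. □

The next theorem gives the counterparts of Theorems 3.2–3.4 of [16]. Its proof adapts the arguments of [7, 9, 16]. As in [16], the error bound requires no Lipschitz constant.

**Theorem 5.1**

*(i) If $x$ is a stationary point of $\Psi$ and $\nabla F(x)$ is a $P_0$-matrix, then $x$ solves the NCP.*

*(ii) If $F$ is a uniform $P$-function, then there is $K>0$ such that $\|x-x^*\|\le K\Psi(x)^{1/4}$ for all $x\in R^n$.*

*(iii) All level sets of $\Psi$ are bounded if $F$ is a uniform $P$-function, or if $F$ is monotone and the NCP is strictly feasible.*

**Proof.** (i) Let $g=\phi_b(x,F(x))$. Stationarity means $\nabla F(x)g=-\phi_a(x,F(x))$. By Lemma 5.1, $g_i(\nabla F(x)g)_i<0$ whenever $g_i\ne0$. For a $P_0$-matrix this forces $g=0$ [4], and then $\Psi(x)=0$.

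(ii) Let $r=\|x-x^*\|$. For a suitable index $i$, with $(a,b)=(x_i,F_i(x))$ and $(a^*,b^*)=(x_i^*,F_i(x^*))$, we have

$$\mu r^2\le(a-a^*)(b-b^*)=(a-a^*)b-ab^*.$$

Here $-ab^*\le b^*a_-\le b^*\phi^{1/2}$, and (17) and (18) give

$$(a-a^*)b\le\begin{cases}rb_-\le r\phi^{1/4}&\text{if }b\le0,\\0&\text{if }a\le0<b,\\rb\le\sqrt2\,r\phi^{1/4}&\text{if }0<b\le a,\\ab\le2\phi^{1/2}&\text{if }0<a<b.\end{cases}$$

Thus $\mu r^2\le\sqrt2\,r\Psi(x)^{1/4}+(2+\|F(x^*)\|)\Psi(x)^{1/2}$. Solving this quadratic inequality for $r$ proves (ii).

(iii) The first case follows from (ii). In the second, (17) shows that on a level set each $x_i$ and each $F_i(x)$ is bounded below, and each $x_iF_i(x)$ is bounded above. For a strictly feasible $\hat x$, monotonicity gives

$$F(\hat x)^Tx\le x^TF(x)+\hat x^TF(\hat x)-\hat x^TF(x).$$

The right side is bounded above and $F(\hat x)>0$, so $x$ is bounded. □

For the rate we need an estimate for steps $-t\phi_b$ with $t$ as large as a multiple of $\phi^{-1/2}$. Define

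$$\chi(a,b)=\begin{cases}(ab)^3&\text{if }0<a\le b,\\a_-^3&\text{otherwise.}\end{cases}$$

**Lemma 5.2** *For every $B\ge1$ there are $c_1,C_1,\tau_1>0$ with the following properties. If $|a|,|b|\le B$, then*

$$\phi_b^2\le C_1\phi^{3/2},\qquad\chi+\phi_b^2\ge c_1\phi^{3/2}. \tag{20}$$

*If in addition $|\eta|\le1$, $t\ge0$ and $t\phi^{1/2}\le\tau_1$, then*

$$\phi(a-t\phi_b,b+\eta)\le\phi+\phi_b\eta-c_1t\chi+C_1\left(\phi^{1/2}\eta^2+\eta^4\right). \tag{21}$$

*Functions written without arguments are evaluated at $(a,b)$.*

**Proof.** The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $B$. From (18) and (19), and from $ab\le Bm$ when $m>0$, we obtain

$$\begin{aligned}&\phi\asymp b^2m^2,&&\phi_b\asymp bm^2&&\text{if }m>0,\\&\phi\asymp a_-^2+b_-^4,&&-\phi_b\asymp a_-^2+b_-^3&&\text{if }m<0.\end{aligned} \tag{22}$$

These relations give the first inequality in (20), and also $m^2\lesssim\phi^{1/2}$. For the second inequality, note that $\phi^{3/2}\asymp\chi$ if $0<a\le b$, that $\phi^{3/2}\asymp b^6\asymp\phi_b^2$ if $0<b<a$, and that $\phi^{3/2}\asymp a_-^3+b_-^6$ if $m<0$.

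Next, $|\phi_{bb}|\lesssim m^2$ on bounded sets. For $m<0$ this follows from (19). For $m>0$ it follows from

$$\phi_{bb}=2\psi_b^2+2\psi\psi_{bb}+12a^4b^2,\qquad\psi\psi_{bb}=\frac{2a^4b^2}{(a+b)^4}\le2m^2.$$

Taylor's formula now gives

$$\phi(a,b+\eta)\le\phi+\phi_b\eta+C(m^2+\eta^2)\eta^2.$$

Put $a'=a-t\phi_b$ and $b'=b+\eta$. Since $m^2\lesssim\phi^{1/2}$, it remains to show that

$$\Delta:=\phi(a',b')-\phi(a,b')\le-ct\chi+C\eta^4. \tag{23}$$

This is trivial if $m=0$. By (20), we may take $\tau_1\le1$ so small that $|a'-a|\le1$.

*Case $m>0$.* By (22), $a-a'\asymp tbm^2\lesssim\tau_1m$. Thus $a/2\le a'\le a$ when $\tau_1$ is small. If $b'\ge0$, then $\Delta\le0$. If $b'<0$, then $\Delta\le(b')^4\le\eta^4$.

This proves (23) when $a>b$, because then $\chi=0$. It also proves (23) when $a\le b$ and $|\eta|\ge b/2$, because then $t\chi\lesssim(ab)^2\le16\eta^4$. Finally, let $a\le b$ and $|\eta|<b/2$. For $z\in[a',a]$, (18) gives

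$$\phi_a(z,b')\ge\frac{2z(b')^5}{(z+b')^3}\ge c\,ab^2.$$

Since $a-a'\asymp ta^2b$, we get $\Delta\le-ct(ab)^3$.

*Case $m<0$.* Here $a'-a\asymp t(a_-^2+b_-^3)\ge0$ and $ta_-\le\tau_1$. Consider the three terms of (17) as the first argument moves from $a$ to $a'$.

The third term does not increase. For small $\tau_1$ we have $(a')_-\le(1-cta_-)a_-$, so the second term decreases by at least $cta_-^3=ct\chi$. The first term increases by at most $P(a',b')$. If $b\le0$, then $P(a',b')\lesssim(b')_+^4\le\eta^4$. If $b>0$, then $a<0$ and $a'-a\lesssim\tau_1a_-$, so $a'\le0$ and $P(a',b')=0$ for small $\tau_1$. This proves (23). □

## 6. A Descent Method and Its Convergence

At a point $x$ that does not solve the NCP, define

$$s(x)=\left(\sum_{i=1}^n\phi(x_i,F_i(x))^{3/2}\right)^{1/3},\qquad d(x)=-\frac{\phi_b(x,F(x))}{s(x)}. \tag{24}$$

At a solution, put $d(x)=0$.

**Algorithm 6.1**

Step 1. *Select $x^0\in R^n$ and $\sigma,\gamma\in(0,1)$. Put $k:=0$.*

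Step 2. *Terminate if $\Psi(x^k)=0$.*

Step 3. *Find the least integer $l_k\ge0$ for which $\tau=\gamma^{l_k}$ satisfies*

$$\Psi(x^k+\tau d(x^k))\le\Psi(x^k)-\sigma\tau^2s(x^k)^2. \tag{25}$$

Step 4. *Put $x^{k+1}:=x^k+\gamma^{l_k}d(x^k)$, increase $k$ by one, and return to Step 2.*

As in [16], the acceptance test is quadratic in the stepsize and involves no derivative of $F$. The direction, however, stays fixed during Step 3. Below we assume that the algorithm does not terminate.

**Theorem 6.1** *Let $F$ be monotone. Then Step 3 is always finite, and every accumulation point of $\{x^k\}$ solves the NCP. The sequence is bounded if the NCP is strictly feasible or $F$ is strongly monotone.*

**Proof.** Let $\bar x$ be a point that does not solve the NCP, and put $g=\phi_b(\bar x,F(\bar x))$. Lemma 5.1 and monotonicity give

$$\nabla\Psi(\bar x)^Td(\bar x)=-\frac{\phi_a(\bar x,F(\bar x))^Tg+g^T\nabla F(\bar x)g}{s(\bar x)}<0. \tag{26}$$

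Hence (25) holds strictly at $\bar x$ for some $\tau=\gamma^l$, and Step 3 is finite.

By continuity, the same $\tau$ passes the test on a neighborhood of $\bar x$ on which $s\ge s(\bar x)/2$. Every iteration starting in this neighborhood decreases $\Psi$ by at least $\sigma\gamma^{2l}s(\bar x)^2/4$. This can happen only finitely often, so $\bar x$ is not an accumulation point. Boundedness follows from Theorem 5.1 (iii). □

**Theorem 6.2** *Let $F$ be strongly monotone with modulus $\mu$. Suppose that $\|x^k\|_\infty$, $\|F(x^k)\|_\infty$ and $\Psi(x^k)$ are at most $B$, where $B\ge1$, and that $F$ is Lipschitz continuous with constant $L$ on the unit ball around $x^k$. Then*

$$\Psi(x^{k+1})\le\left(1-\delta_0n^{-1/3}\right)\Psi(x^k), \tag{27}$$

*where $\delta_0\in(0,1)$ depends only on $\mu,L,B,\sigma$ and $\gamma$. Consequently, for every $x^0$ and all $\sigma,\gamma\in(0,1)$, the values $\Psi(x^k)$ tend to zero Q-linearly and the iterates tend to $x^*$ R-linearly.*

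**Proof.** Write $x=x^k$, $s=s(x)$, $d=d(x)$ and $g=\phi_b(x,F(x))$. Let $\phi_i$ and $\chi_i$ be the values of $\phi$ and $\chi$ at $(x_i,F_i(x))$. The definition of $s$ and Hölder's inequality give

$$\phi_i\le s^2,\qquad n^{-1/3}\Psi(x)\le s^2\le\Psi(x)\le B. \tag{28}$$

By (20), $\|g\|^2\le C_1s^3$, so $\|d\|^2\le C_1s$.

For $\tau>0$, put $t=\tau/s$ and $\eta=F(x+\tau d)-F(x)$. There is $\tau_2\in(0,\min\{1,\tau_1\}]$, depending only on $L$ and $B$, such that every $\tau\le\tau_2$ satisfies

$$\|\tau d\|\le1,\qquad\|\eta\|^2\le C_1L^2\tau^2s\le1,\qquad t\phi_i^{1/2}\le\tau_1.$$

Since $\tau d=-tg$, strong monotonicity gives $g^T\eta\le-\mu t\|g\|^2$. Summing (21) over $i$ and then using (20), we find

$$\begin{aligned}\Psi(x+\tau d)-\Psi(x)&\le-t\sum_{i=1}^n\left(\mu g_i^2+c_1\chi_i\right)+C_1\left(s\|\eta\|^2+\|\eta\|^4\right)\\&\le-c_2\tau s^2+C_2\tau^2s^2,\end{aligned}$$

where $c_2=c_1\min\{\mu,c_1\}$ and $C_2=C_1^2L^2+C_1^3L^4$.

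Thus (25) holds for all $\tau\le\bar\tau:=\min\{\tau_2,c_2/(C_2+\sigma)\}$, and the accepted stepsize is at least $\gamma\bar\tau$. By (25) and (28), inequality (27) holds with $\delta_0=\sigma\gamma^2\bar\tau^2$.

The iterates lie in $\mathcal L(\Psi,\Psi(x^0))$, which is compact by Theorem 5.1 (iii). Since $F$ is continuously differentiable, one pair $B,L$ serves for all $k$. This gives the Q-linear rate, and Theorem 5.1 (ii) gives the R-linear rate. □

**Corollary 6.1** *The bound $\theta\le1/4$ in Theorem 3.2 for $\nu=0$ and the order $n^{-1/3}$ in Theorem 4.1 are both attained by the function (17) with the rule (24).*

**Proof.** The rule is admissible by (26). Lemma 5.1 gives the required smoothness and growth, and Theorem 5.1 (ii) gives the exponent $1/4$. Theorem 6.2 gives linear decrease on every strongly monotone problem. With $\mu=1$, $L=\sqrt2$, $B=2$ and $\sigma=\gamma=1/2$, it also gives (12) with $\delta=\delta_0n^{-1/3}$ for an absolute constant $\delta_0$. □

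## 7. Concluding Remarks

Within the class of Definition 2.1, the curved search of [16] cannot be straightened while keeping both its linear decrease and its error bound with exponent $1/2$. It can be straightened by changing the merit function. For sums of NCP-functions with locally Lipschitz gradient and power-type growth, the exact price is that the exponent falls to $1/4$ and the worst-case relative decrease falls from a constant to order $n^{-1/3}$.

The lower bounds concern guarantees that are uniform over points near the solution. They do not exclude fast convergence of an individual run. They also do not cover methods that learn a parameter from earlier iterations, use additional values of $F$ to form the direction, or keep their iterates feasible.

Two questions are not settled here. One is whether the inequality $\theta\le\nu+1/4$ is sharp for $0<\nu\le1/4$. The other is the dependence on $n$ for kernels that are not sums of NCP-functions.
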